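\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\kb}{\bar\kappa}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\RSS}{\operatorname{RSS}}
\allowdisplaybreaks
\begin{document}

\begin{center}
{\bf\LARGE Optimal Estimation of Second-Order Characteristics of Sparse VAR Models with Ill-Conditioned Innovations\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Sparse vector autoregressive (VAR) models are used to estimate the autocovariances and the spectral density of a $d$-dimensional time series from $n$ observations. The error bounds available for this approach grow linearly in the condition number $\kappa$ of the innovation covariance matrix. This paper determines the optimal dependence on $\kappa$ under the row- and column-wise sparsity patterns of Krampe and Paparoditis. Suppose that every series has at most $s$ direct links in each direction and that impulse responses decay like $\rho^k$, and put $\theta=\log(1/\rho)/\log(s/\rho)$. The minimax error in the row-sum norm is $\sqrt{\log(d)/n}$ times $\kappa^{(1-\theta)/2}$ for the spectral density, and times $\kappa^{\max(1/2-\theta,0)}$ for an autocovariance matrix. Here $\kappa$ is capped at $n/\log d$, and a logarithm appears in the second rate at $\theta=1/2$. Thus the condition number can be removed from the autocovariance bound if and only if $s\rho<1$. The lower bounds need only uncorrelated innovations with known, unequal variances. We extend the results to all induced norms and give an estimator, computable by linear programming, which is optimal when $\kappa$ is unrestricted. An example shows that plugging in the thresholded Lasso or Dantzig estimator can lose a factor $\sqrt\kappa$, even after standardization.
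\end{abstract}

\section{Introduction}

VAR models offer a standard route to the autocovariances and the spectral density of a multivariate time series. One fits the model and evaluates these quantities at the fitted parameters; see L\"utkepohl (2005). If the dimension exceeds the sample size, the fit has to be regularized, usually by the Lasso or by the Dantzig estimator. Krampe and Paparoditis (2020), KP for short, pointed out that this route calls for consistency in the column-sum norm as well as in the row-sum norm. They proposed two patterns of simultaneous row- and column-wise sparsity and obtained consistency in both norms by thresholding.

The error bounds of KP are proportional to the condition number of the innovation covariance matrix. Their simulations suggest that this may be pessimistic. Unequal innovation variances inflated the error in the coefficients up to tenfold, but had a much smaller effect on the estimated autocovariance and spectral density. This raises the question whether the condition number belongs in the bounds for these quantities at all, and if so, with which power.

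We answer the question by matching upper and lower bounds. The second-order characteristics remain estimable even when the coefficients are not identified. In general, however, the parametric rate is lost, although the model has a bounded number of parameters per equation. The reason is that a shock can reach $s^k$ series in $k$ steps. If these series have little noise of their own, each is so small that its influence on other series cannot be located. Together they still carry a fraction $\rho^k$ of the shock. The balance between the two effects gives the exponents.

The following notation is used. For $l\in[1,\infty]$, $\|\cdot\|_l$ is the $\ell_l$ norm of a complex vector or the induced norm of a matrix. We write $\|\cdot\|_{\max}$ for the largest modulus of an entry, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*=\max(\|\cdot\|_1,\|\cdot\|_\infty)$. By the Riesz--Thorin theorem,
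\begin{equation}\label{eq.RT}
\|F\|_l\le\|F\|_*^{\alpha}\|F\|_2^{1-\alpha}\le\|F\|_*,\qquad\text{where }\alpha=|2/l-1|.
\end{equation}
Unit vectors are denoted by $e_j$, and $c,C$ are positive constants which may change from line to line. The symbol $\asymp$ means equality up to such constants.

We observe $X_1,\dots,X_n$ from the stationary $d$-dimensional process
\[
X_t=\sum_{j=1}^pA_jX_{t-j}+\eps_t=BW_{t-1}+\eps_t,
\]
where $B=(A_1,\dots,A_p)$ and $W_t=(X_t^\top,\dots,X_{t-p+1}^\top)^\top$. Except in Theorem~\ref{thm.lp}, the innovations $\eps_t$ are i.i.d.\ $N(0,\Sigma)$. Let $\Psi(z)=\sum_{k\ge0}\Psi_kz^k$ be the inverse of $I_d-\sum_jA_jz^j$. The autocovariances $\Gamma(h)=EX_{t+h}X_t^\top$ and the spectral density are
\begin{equation}\label{eq.second}
\Gamma(h)=\sum_{j-k=h}\Psi_j\Sigma\Psi_k^\top,\qquad
f(\omega)=\frac1{2\pi}\sum_{j,k\ge0}\Psi_j\Sigma\Psi_k^\top e^{-i(j-k)\omega}.
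\end{equation}
Throughout, $d\ge n$ and $\nu=\sqrt{\log(d)/n}\to0$.

\section{Sparsity Patterns and Existing Error Bounds}

Let $q\in[0,1)$ and $0^0=0$. Both patterns of KP restrict the rows by
\[
\max_u\sum_{j=1}^p\sum_{v=1}^d|A_{j;uv}|^q\le s,\qquad\sum_{j=1}^p\|A_j\|_\infty\le M.
\]
The first pattern restricts the columns lag by lag, and the second restricts them over all lags together:
\begin{align*}
\mathcal M^{(1)}(q,s,M,p):&\quad\max_{v,j}\sum_u|A_{j;uv}|^q\le s,\qquad\max_j\|A_j\|_1\le M,\\
\mathcal M^{(2)}(q,s,M,p):&\quad\max_v\sum_j\sum_u|A_{j;uv}|^q\le s,\qquad\sum_j\|A_j\|_1\le M.
\end{align*}
They coincide for $p=1$. To compare the existing results, take $q=0$, regard $s,M,p$ as fixed, and let the eigenvalues of $\Sigma$ lie in $[1/\kappa,1]$.

Basu and Michailidis (2015) and Kock and Callot (2015) analyze the Lasso through a restricted eigenvalue of $\Var(W_t)$, which can be of order $1/\kappa$. The bounds of Han et al.\ (2015) for the Dantzig estimator contain the factor $\|\Var(W_t)^{-1}\|_1$. KP make the dependence explicit in their Section 3.1. Together with their Theorems 1, 4 and 5, it leads to bounds of order
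\begin{equation}\label{eq.KP}
\kappa\,\nu
\end{equation}
for the coefficients and for $\Gamma(h)$. Later work on derived quantities also starts from a consistent estimator of the coefficients. See Krampe et al.\ (2023) for impulse responses at fixed horizons, Krampe and Margaritella (2021) for inverse spectral densities, and Adamek et al.\ (2023) for the bootstrap.

A second approach ignores the VAR structure and thresholds sample covariances or averaged periodograms; see Bickel and Levina (2008), Chen et al.\ (2013) and Sun et al.\ (2018). It needs no lower bound on eigenvalues, but it uses only the approximate sparsity of the target matrix. We compare with it in Section~\ref{sec.effects}.

Minimax lower bounds are known for sparse covariance matrices of independent data (Cai and Zhou, 2012) and for VAR coefficients (Wang and Tsay, 2023). We know of no lower bound which describes the effect of $\kappa$ on the estimation of $\Gamma(h)$ or $f$.

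\section{Optimal Rates for the Second-Order Characteristics}

Fix integers $s\ge2$, $s_\eps\ge1$, $p\ge1$ and $h\in\mathbb Z$, and numbers $M\ge2$, $K\ge1$, $\rho\in(0,1)$. Constants may depend on these quantities and on $l$, unless stated otherwise. They never depend on $n$, $d$ or $\kappa$, and $\kappa\in[1,\infty]$ may vary freely with $n$.

Let $\mathcal P^{(i)}(\kappa)$, $i=1,2$, be the set of pairs $(B,\Sigma)$ such that $B\in\mathcal M^{(i)}(0,s,M,p)$, every row of $\Sigma$ has at most $s_\eps$ non-zero entries, $\Sigma-\kappa^{-1}I_d$ is positive semidefinite, and
\begin{equation}\label{eq.decay}
\|\Sigma\|_1\le1,\qquad\|\Psi_k\|_*\le K\rho^k\quad\text{for all }k\ge0.
\end{equation}
The first condition in \eqref{eq.decay} fixes the scale, so that $\kappa$ bounds the condition number. The second implies stability and controls the sums of matrix powers in Theorem 5 of KP. For $p=K=1$ it says that $\|A_1\|_*\le\rho$. The case $\kappa=\infty$ includes singular $\Sigma$.

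The number of series reached by a shock grows geometrically. Its growth rate $b$ is given by
\[
s\sum_{j=1}^pb^{-j}=1\quad\text{for the first pattern},\qquad b=s\quad\text{for the second pattern},
\]
where the positive root is meant. In both cases $s\le b<s+1$. We put
\[
\theta=\frac{\log(1/\rho)}{\log(b/\rho)}\in(0,1),\qquad\kb=\min(\kappa,\nu^{-2}).
\]

A rate $R$ is \emph{attainable} on a class if some estimator has loss at most $CR$ with probability at least $1-1/d$ under every member. It is \emph{unavoidable} if every estimator has loss at least $cR$ with probability at least $1/3$ under some member. Both properties are required for all large $n$. A rate with both properties is \emph{optimal}. Statements about $f$ in a norm $\|\cdot\|_l$ hold for each of three losses: $\|\hat f(\omega)-f(\omega)\|_l$ at a given frequency, its supremum over $\omega$, and its integral over $[-\pi,\pi]$.

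\begin{thm}\label{thm.main}
Let $i\in\{1,2\}$ and $l\in\{1,\infty\}$. The optimal rates on $\mathcal P^{(i)}(\kappa)$ with respect to $\|\cdot\|_l$ are
\begin{align*}
\text{for }A_1,\dots,A_p:&\quad\nu\,\kb^{1/2},\\
\text{for }f:&\quad\nu\,\kb^{(1-\theta)/2},\\
\text{for }\Gamma(h):&\quad
\begin{cases}
\nu&\text{if }b\rho<1,\\
\nu\log(2\kb)&\text{if }b\rho=1,\\
\nu\,\kb^{1/2-\theta}&\text{if }b\rho>1.
\end{cases}
\end{align*}
They are attained by one estimator which does not use $\kappa$. They remain unavoidable if $\Sigma$ is diagonal and known.
\end{thm}

The loss for the coefficients is $\max_j\|\hat A_j-A_j\|_l$. Their rate is the familiar one from sparse regression and is included for comparison. To cover the remaining norms, define, with $\alpha$ as in \eqref{eq.RT},
\begin{equation}\label{eq.rk}
r_k=\nu\,\min\big(b^k,\rho^k\sqrt{\kb}\big)^{\alpha}\,\min\big(b^{k/2},\rho^k\sqrt{\kb}\big)^{1-\alpha},\qquad k\ge0.
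\end{equation}

\begin{thm}\label{thm.norms}
Let $l\in[1,\infty]$. On $\mathcal P^{(2)}(\kappa)$, the estimator of Theorem~\ref{thm.main} attains the rate $\sum_kr_k$ for $f$ and the rate $\sum_k\rho^kr_k$ for $\Gamma(h)$ with respect to $\|\cdot\|_l$. The rates $\max_kr_k$ and $\max_k\rho^kr_k$, respectively, are unavoidable.
\end{thm}

Each of the two sequences consists of three geometric pieces. The last piece is decreasing and starts at an index $O(\log(2\kb))$. Hence the sum and the maximum have the same order unless one of the first two ratios equals one. For given $s$ and $l$, this excludes at most two values of $\rho$ for each target, and at these values the gap is at most a factor $C\log(2\kb)$. In particular, if $s\rho^2\ne1$, the optimal rates for $f$ and $\Gamma(h)$ in the spectral norm are those of Theorem~\ref{thm.main} with $b$ replaced by $\sqrt s$.

The estimator in these theorems is a constrained least squares fit. Write $\hat E$ for the average over $t=p+1,\dots,n$, and let
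\[
S(B)=\hat E(X_t-BW_{t-1})(X_t-BW_{t-1})^\top,\qquad\RSS_u(\beta)=\hat E(X_{t;u}-\beta^\top W_{t-1})^2.
\]
Let $\RSS_u^{\min}$ be the minimum of $\RSS_u(\beta)$ subject to $\|\beta\|_1\le M$ and to $\beta$ having at most $s$ non-zero entries. We minimize
\begin{equation}\label{eq.Q}
Q(B,\Sigma)=\max_u\big(S(B)_{uu}-\RSS_u^{\min}\big)^{1/2}+\|S(B)-\Sigma\|_{\max}
\end{equation}
over the compact set $\mathcal P^{(i)}(\infty)$ and insert the minimizer into \eqref{eq.second}.

This is a combinatorial problem. For $\kappa=\infty$ and $l\in\{1,\infty\}$, linear programming suffices. The idea is to threshold the matrices $G_k=\Psi_k\Sigma=\Cov(X_{t+k},\eps_t)$ in place of the coefficients. They are the raw impulse responses of Krampe et al.\ (2023). We estimate them directly at each horizon, in the spirit of Jord\`a (2005), which turns out to be possible without any identification of $B$.

Let $t_n\in(0,1)$ and $H=\lceil\log t_n/\log\rho\rceil$. Let $\tilde\Gamma(k)$, $|k|\le H+p$, be preliminary estimators, such as the sample autocovariances.
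\begin{enumerate}
\item Compute the Dantzig estimator $\tilde B$ of Han et al.\ (2015). Its rows have minimal $\ell_1$ norm subject to $\|\tilde\Gamma(r)-\sum_j\tilde A_j\tilde\Gamma(r-j)\|_{\max}\le(1+M)t_n$ for $r=1,\dots,p$.
\item For $0\le k\le H$, put $\tilde G_k=\tilde\Gamma(k)-\sum_j\tilde\Gamma(k+j)\tilde A_j^\top$. Obtain $\hat G_k$ by soft thresholding its entries at the level $\tau=(1+M)\{1+2KM/(1-\rho)\}t_n$.
\item For $0\le k\le H$, let $\hat\Psi_k$ minimize $\|P\hat G_0-\hat G_k\|_*$ subject to $\|P\|_*\le K\rho^k$. Put $\hat\Psi_k=0$ for $k>H$. Insert $\hat\Psi_k$ and $\hat\Sigma=\hat G_0$ into \eqref{eq.second}.
\end{enumerate}
The next result covers approximate sparsity and arbitrary white noise.

\begin{thm}\label{thm.lp}
Let $q\in[0,1)$ and let $s,s_\eps\ge1$ be real. Assume that $B\in\mathcal M^{(i)}(q,s,M,p)$, that $\max_u\sum_v|\Sigma_{uv}|^q\le s_\eps$, and that \eqref{eq.decay} holds. On the event $\max_{|k|\le H+p}\|\tilde\Gamma(k)-\Gamma(k)\|_{\max}\le t_n$, we have
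\begin{align*}
\sup_\omega\|\hat f(\omega)-f(\omega)\|_*&\le C\sum_{k\ge0}\min\big(s_\eps b^kt_n^{1-q},\rho^k\big),\\
\|\hat\Gamma(h)-\Gamma(h)\|_*&\le C\sum_{k\ge0}\rho^k\min\big(s_\eps b^kt_n^{1-q},\rho^k\big),
\end{align*}
where $C$ depends only on $M,K,\rho,h$. For Gaussian innovations, sample autocovariances and large $n$, the event has probability at least $1-1/d$ with $t_n=C'\nu$, where $C'$ depends only on $K$ and $\rho$.
\end{thm}

No inverse covariance matrix enters these bounds. For $q=0$ and $t_n=C'\nu$, they are the optimal rates of Theorem~\ref{thm.main} at $\kappa=\infty$. Since the constants are free of $s$, we can also determine how fast the sparsity may grow.

\begin{cor}\label{cor.growth}
Let $s=s_n\ge2$ vary with $n$, let $d\ge n^2$, and let $l\in[1,\infty]$. An estimator of $\Gamma(h)$ which is uniformly consistent on $\mathcal P^{(i)}(\infty)$ with respect to $\|\cdot\|_l$ exists if and only if
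\[
\log s_n=o\big(\log(n/\log d)\big).
\]
The same holds for $f$.
\end{cor}

For bounded $\kappa$, the results of KP allow $s$ to grow like a power of $n/\log d$. Without a bound on $\kappa$, no positive power is allowed.

\subsection{How the process parameters enter the rates}\label{sec.effects}

The powers of $\kappa$ in Theorem~\ref{thm.main} are strictly ordered: $1/2$ for the coefficients, $(1-\theta)/2$ for $f$, and $\max(1/2-\theta,0)$ for $\Gamma(h)$. All are at most half the power in \eqref{eq.KP}. This agrees with the observation of KP that the coefficients suffer most from unequal variances. The proof also shows that the error in $\Sigma$ and the error of each fitted one-step predictor are $O(\nu)$ for every $\kappa$; see \eqref{eq.pred}.

Once $\kappa\ge n/\log d$, the coefficients cannot be estimated consistently. The optimal rates are then
\[
\Big(\frac{\log d}{n}\Big)^{\theta/2}\quad\text{for }f,\qquad
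\Big(\frac{\log d}{n}\Big)^{\min(\theta,1/2)}\quad\text{for }\Gamma(h)\text{ if }b\rho\ne1.
\]
For $p=1$, $s=5$ and $\rho=0.8$, the exponents are about $0.06$ and $0.12$.

The VAR structure is still useful in this regime. The $k$th summand of $\Gamma(h)$ has $O(b^{2k})$ non-zero entries per row and column, and its norm is $O(\rho^{2k})$. The standard argument for a thresholded sample autocovariance therefore gives the bound $C\sum_k\min(b^{2k}\nu,\rho^{2k})\asymp\nu^\theta$. For $b\rho>1$, Theorem~\ref{thm.lp} gives the square of this rate.

The two sparsity patterns lead to different exponents as soon as $p\ge2$. For $s=p=2$, the growth rates are $1+\sqrt3$ and $2$. If $\rho=0.45$ and $\kappa=\infty$, the parametric rate for $\Gamma(h)$ is attainable under the second pattern but not under the first.

\section{An Example}

\subsection{Plugging in regularized estimators}

One may hope that the gap between \eqref{eq.KP} and Theorem~\ref{thm.main} is due only to the analysis, or that it disappears if the series are standardized, as KP recommend. The following VAR(1) system shows that neither is the case.

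Let $p=1$ and $1\le\kappa\le1/\nu$, and let $J$ be the largest integer with $(s/\rho)^J\le\sqrt\kappa$. We call a non-zero coefficient $A_{1;uv}$ the weight of an edge $v\to u$. A \emph{source} series has two outgoing edges of weight $\rho/2$. The first leads to the root of an $s$-ary tree of depth $J$ with weights $\rho/s$. The second is continued by a chain of $J$ edges of weight $\rho$, whose end we call the \emph{probe}. For each leaf $u$ of the tree, we add a white noise $Z^u$ and three further series
\begin{align*}
P^u_t&=\tfrac\rho2(X_{t-1;u}+Z^u_{t-1})+\text{innovation},\qquad
Q^u_t=\tfrac\rho2Z^u_{t-1}+\text{innovation},\\
Y^u_t&=a\,(P^u_{t-1}-Q^u_{t-1})+\text{innovation},\qquad a=\rho\nu\kappa/2.
\end{align*}
The innovations are independent. Their variance is one for the source, the $Z^u$ and the $Y^u$, and $1/\kappa$ otherwise. Independent standard white noises fill up the dimension.

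Nearly collinear regressors with opposite coefficients are a known obstacle for the Lasso; see, for instance, Zhang et al.\ (2017). Here the tree makes the errors from many such equations add up in a single column.

\begin{thm}\label{thm.plugin}
This system belongs to $\mathcal P^{(2)}(\kappa)$. There is a constant $C_0$ such that, for large $n$, the following holds with probability at least $1-1/d$. Let $\hat A_1$ be the row-wise Lasso or the Dantzig estimator, with all tuning parameters at least $C_0\nu$. Any of the modifications of KP may be applied, namely standardization, an adaptive second step and thresholding. If $\hat A_1$ is stable, then for every $\hat\Sigma$ the plug-in estimators satisfy
\[
\int_{-\pi}^\pi\|\hat f(\omega)-f(\omega)\|_1\,d\omega\ge c\,\nu\kappa^{1-\theta/2},\qquad
\|\hat\Gamma(2)-\Gamma(2)\|_1\ge c\,\nu\kappa^{1-\theta}.
\]
\end{thm}

The first bound exceeds the optimal rate by the factor $\sqrt\kappa$, and so does the second if $s\rho>1$. Since $\theta\to0$ as $s\to\infty$, no power of $\kappa$ smaller than the one in \eqref{eq.KP} is valid for these estimators at all sparsity levels.

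\subsection{Conclusions}

The dependence on $\kappa$ in \eqref{eq.KP} is thus close to sharp for the estimators of KP. Other estimators improve it to the rates of Theorem~\ref{thm.main}, and no further improvement is possible.

Several points are not settled here. Theorem~\ref{thm.norms} leaves a logarithmic gap at exceptional values of $\rho$. Both of our estimators use constants of the class. Theorem~\ref{thm.plugin} concerns tuning parameters above the noise level, as in the existing theory, and does not cover smaller values which an information criterion might select.

\section{Proofs}

We begin with two auxiliary results.

\begin{lem}\label{lem.alg}
(i) If $B\in\mathcal M^{(i)}(q,s,M,p)$ with $s\ge1$, then the $q$th powers of the moduli of the entries in any row or column of $\Psi_k$ sum to at most $b^k$.

(ii) Assume \eqref{eq.decay}. Let $\hat f$ and $\hat\Gamma(h)$ be obtained from \eqref{eq.second} with matrices $\hat\Sigma$ and $\hat\Psi_k$, where $\|\hat\Psi_k\|_*\le K\rho^k$. Put $D_k=(\hat\Psi_k-\Psi_k)\Sigma$ and $\delta_k=\max(\|D_k\|_l,\|D_k^\top\|_l)$. Then, with $C$ depending only on $K,\rho,h$,
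\begin{align*}
\sup_\omega\|\hat f(\omega)-f(\omega)\|_l&\le C\Big(\|\hat\Sigma-\Sigma\|_*+\sum_k\delta_k\Big),\\
\|\hat\Gamma(h)-\Gamma(h)\|_l&\le C\Big(\|\hat\Sigma-\Sigma\|_*+\sum_k\rho^k\delta_k\Big).
\end{align*}
\end{lem}

\begin{proof}
For (i), use induction, the inequality $|x+y|^q\le|x|^q+|y|^q$, and the recursions $\Psi_k=\sum_j\Psi_{k-j}A_j=\sum_jA_j\Psi_{k-j}$. The first recursion bounds a column by $s\sum_jb^{k-j}\le b^k$ under the first pattern, and by $sb^{k-1}=b^k$ under the second. The second recursion bounds a row by $sb^{k-1}\le b^k$. For (ii), insert the identity
\[
\hat\Psi_j\hat\Sigma\hat\Psi_k^\top-\Psi_j\Sigma\Psi_k^\top
=\hat\Psi_j(\hat\Sigma-\Sigma)\hat\Psi_k^\top+D_j\hat\Psi_k^\top+\Psi_jD_k^\top
\]
into \eqref{eq.second}. Its right side has norm at most $K^2\rho^{j+k}\|\hat\Sigma-\Sigma\|_*+K\rho^k\delta_j+K\rho^j\delta_k$. Sum over all $j,k$, or over $j-k=h$.
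\end{proof}

\begin{lem}\label{lem.conc}
Let $(y_t,z_t)$ be a centered stationary Gaussian process whose two components have spectral densities bounded by $C_1$, and let $\sigma^2=\Var(y_t)$. For $x>0$, with probability at least $1-2e^{-x}$,
\[
\Big|\frac1T\sum_{t=1}^Ty_tz_t-Ey_1z_1\Big|\le C\big(\sigma\sqrt{x/T}+x/T\big),
\]
where $C$ depends only on $C_1$.
\end{lem}

\begin{proof}
Write $(y_t)_{t\le T}=U_1g$ and $(z_t)_{t\le T}=U_2g$ with a standard Gaussian vector $g$. Then $\|U_1\|_2^2,\|U_2\|_2^2\le2\pi C_1$ and $\|U_1\|_F^2=T\sigma^2$. Thus $F=U_1^\top U_2$ satisfies $\|F\|_2\le C$ and $\|F\|_F\le C\sigma\sqrt T$. The Hanson--Wright inequality (Rudelson and Vershynin, 2013) states that $|g^\top Fg-\operatorname{tr}F|\le C(\|F\|_F\sqrt x+\|F\|_2x)$ with probability at least $1-2e^{-x}$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm.main} and~\ref{thm.norms}]
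We first bound the prediction errors. This step is a time series version of the fact that sparse least squares needs no eigenvalue condition for prediction; see Raskutti et al.\ (2011).

Let $\sigma(v)^2=\Var(v^\top W_t)$. For each set of at most $2s$ coordinates of $W_t$, choose an orthonormal eigenbasis $(\xi_r)$ of the corresponding submatrix of $\Var(W_t)$. Apply Lemma~\ref{lem.conc} with $x=C\log d$ to each $\xi_r^\top W_{t-1}$, paired with each coordinate $z_t$ of $(X_t,W_{t-1})$. Apply it also to all pairs of such coordinates. The spectral densities are bounded by \eqref{eq.decay}, and the number of pairs is polynomial in $d$. Hence all these bounds hold on an event of probability at least $1-1/d$, on which we now work.

If $v=\sum_rc_r\xi_r$, then $\sum_r|c_r|\sigma(\xi_r)\le\sqrt{2s}\,\sigma(v)$ and $\sum_r|c_r|\le\sqrt{2s}\,\|v\|_2$. Therefore
\[
|(\hat E-E)(v^\top W_{t-1}\,z_t)|\le C\nu(\sigma(v)+\nu)
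\]
for all $v$ with at most $2s$ non-zero entries and $\|v\|_1\le2M$. Let $\beta_u^\top$ be the $u$th row of the true $B$. Let $\beta$ satisfy the constraints in the definition of $\RSS_u^{\min}$, and put $v=\beta-\beta_u$. The variable $v^\top W_{t-1}-2\eps_{t;u}$ is a combination of the coordinates $z_t$ with coefficients of bounded $\ell_1$ norm. Since $\eps_t$ is uncorrelated with $W_{t-1}$,
\begin{equation}\label{eq.basic}
\RSS_u(\beta)-\RSS_u(\beta_u)=\hat E\big[v^\top W_{t-1}(v^\top W_{t-1}-2\eps_{t;u})\big]\ge\tfrac12\sigma(v)^2-C\nu^2.
\end{equation}
Moreover, uniformly over $\|B'\|_\infty\le M$, each entry of $S(B')$ is within $C\nu$ of the corresponding entry of $\Sigma+(B'-B)\Var(W_t)(B'-B)^\top$.

These two facts show that the criterion \eqref{eq.Q} is at most $C\nu$ at the true parameter, and hence at the minimizer $(\hat B,\hat\Sigma)$. Using them once more at the minimizer, together with the sparsity of $\hat\Sigma-\Sigma$, we get
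\begin{equation}\label{eq.pred}
\max_u\sigma(\hat\beta_u-\beta_u)\le C\nu,\qquad\|\hat\Sigma-\Sigma\|_*\le C\nu.
\end{equation}

The eigenvalues of $2\pi f(\omega)$ are at least $\kappa^{-1}(1+pM)^{-2}$, and so are those of $\Var(W_t)$. Thus the entries of $\Delta_j=\hat A_j-A_j$ are at most $\min(C\nu\sqrt\kappa,2M)$ in modulus. Each row and column of $\Delta_j$ has at most $2s$ non-zero entries, so
\begin{equation}\label{eq.coef}
\|\Delta_j\|_*\le C\nu\sqrt{\kb}.
\end{equation}
This is the bound for the coefficients.

Now consider
\[
F_k=\sum_{j=1}^{\min(p,k)}\Delta_j\Psi_{k-j}\Sigma.
\]
With $\hat B$ regarded as a fixed matrix, $F_k$ is the covariance of $(\hat B-B)W_{t-1}$ and $\eps_{t-k}$. By \eqref{eq.pred}, the Cauchy--Schwarz inequality and $\|\Sigma\|_2\le1$, its rows have $\ell_2$ norm at most $C\nu$. By Lemma~\ref{lem.alg}(i), its rows and columns have at most $Cb^k$ non-zero entries. Hence $\|F_k\|_*\le C\nu b^k$, and for every vector $x$,
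\[
\|F_kx\|_2^2\le C\nu^2\sum_u\sum_{v:F_{k;uv}\ne0}|x_v|^2\le C\nu^2b^k\|x\|_2^2.
\]
On the other hand, \eqref{eq.decay} and \eqref{eq.coef} give $\|F_k\|_2\le\|F_k\|_*\le C\nu\rho^k\sqrt{\kb}$. By \eqref{eq.RT}, both $\|F_k\|_l$ and $\|F_k^\top\|_l$ are at most $Cr_k$.

The identity $\hat\Psi(z)-\Psi(z)=\hat\Psi(z)(\sum_j\Delta_jz^j)\Psi(z)$ yields $D_k=\sum_{j\le k}\hat\Psi_{k-j}F_j$. Therefore $\delta_k\le C\sum_{j\le k}\rho^{k-j}r_j$. Lemma~\ref{lem.alg}(ii) now gives the rates $\sum_kr_k$ and $\sum_k\rho^kr_k$ under either pattern, since $r_0=\nu$.

Finally, let $\alpha=1$, and let $J$ be the largest integer with $(b/\rho)^J\le\sqrt{\kb}$. Then
\begin{equation}\label{eq.J}
b^J\asymp\kb^{(1-\theta)/2},\qquad\rho^J\asymp\kb^{-\theta/2},\qquad J+1\asymp\log(2\kb).
\end{equation}
We have $\sum_kr_k\asymp\nu b^J$ and $\sum_k\rho^kr_k\asymp\nu\sum_{k=0}^J(b\rho)^k$. These are the rates in Theorem~\ref{thm.main}.
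\end{proof}

For the lower bounds we describe a VAR model by a weighted graph. A coefficient $A_{j;uv}\ne0$ is an edge $v\to u$ of lag $j$. Edges have lag one unless stated otherwise. We call the graph \emph{admissible} if it has the following properties.
\begin{enumerate}
\item[(a)] Each vertex $v$ has an integer level $\lev(v)$, and an edge of lag $j$ raises the level by $j$.
\item[(b)] At each vertex, the sum of $|\text{weight}|\cdot\rho^{-\text{lag}}$ over the outgoing edges is at most one. The same holds for the incoming edges.
\item[(c)] The numbers of edges obey the sparsity pattern considered. Lags $j\ge2$ occur only under the first pattern, and $\|A_j\|_\infty\le2^{-j}$ for these lags.
\end{enumerate}
By (b) and the recursions for $\Psi_k$, we have $\|\Psi_k\|_*\le\rho^k$. By (b) and (c), the norm constraints of the pattern hold with $M=2$. An admissible graph with a diagonal $\Sigma$ whose entries lie in $[1/\kb,1]$ therefore defines a member of $\mathcal P^{(i)}(\kappa)$. The innovations of variance $1/\kb$ together contribute at most $\kb^{-1}/(1-\rho^2)$ to the variance of any series.

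By (a), the vectors $(X_{t+\lev(v);v})_v$, $t\in\mathbb Z$, depend on disjoint sets of innovations and are i.i.d. If $V$ denotes one of them, then
\begin{equation}\label{eq.layer}
\begin{aligned}
\Gamma(h)_{uv}&=\Cov(V_u,V_v)\,\mathbf 1\{\lev(u)-\lev(v)=h\},\\
2\pi f(\omega)_{uv}&=\Cov(V_u,V_v)\,e^{-i\omega(\lev(u)-\lev(v))}.
\end{aligned}
\end{equation}

Fix $\gamma>0$. Take such a system on at most $d^{1-\gamma}$ vertices, called the \emph{base}, and a set $U$ of its vertices without outgoing edges. For each $u\in U$, add a \emph{pool} of $L=\lfloor d^\gamma\rfloor-1$ vertices $(u,1),\dots,(u,L)$ at level $\lev(u)+1$. Fill up the dimension with isolated vertices. All new vertices have innovation variance one. For $\pi\in\{1,\dots,L\}^U$, let $P_\pi$ be the law of the system with the additional edges $u\to(u,\pi_u)$ of weights $a_u\in(0,\rho]$. All these systems are admissible and have the same diagonal $\Sigma$. The next lemma applies Fano's inequality to each pool, in the manner of Assouad's lemma.

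\begin{lem}\label{lem.test}
Assume that $a_u^2\Var(V_u)\le\gamma\nu^2/4$ for all $u\in U$. Let $g(\pi)\in\mathbb C^d$ be a vector whose restriction to the pool of $u$ is $g_ue_{(u,\pi_u)}$, with $g_u$ not depending on $\pi$. Then, for large $d$, every $l\in[1,\infty]$ and every estimator $\hat g$,
\[
\max_\pi P_\pi\Big(\|\hat g-g(\pi)\|_l\ge\tfrac18\|(g_u)_{u\in U}\|_l\Big)\ge\tfrac13.
\]
\end{lem}

\begin{proof}
Draw $\pi$ uniformly, fix $u$, and condition on the other coordinates of $\pi$. The law of the base process does not depend on $\pi$. Given its whole path, the remaining observations are independent Gaussian variables of variance one, and the edge from $u$ shifts the mean of one series by $a_uX_{t-1;u}$. The Kullback--Leibler divergence of $P_\pi$ from the law without this edge is thus at most
\[
na_u^2\Var(V_u)/2\le(\gamma\log d)/8\le(\log L)/4.
\]
The mutual information between $\pi_u$ and the data obeys the same bound. By Fano's inequality, any guess of $\pi_u$ is wrong with probability at least $3/4-\log2/\log L\ge1/2$.

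Guess $\pi_u$ by the position of the entry of $\hat g$ with the largest modulus in the pool. If the guess is wrong, some entry in the pool has error at least $|g_u|/2$. This settles $l=\infty$. For $l<\infty$, let $\phi\in[0,1]$ be the fraction of wrong guesses, weighted by $|g_u|^l$. Since $E\phi\ge1/2$, we have $\phi\ge1/4$ with probability at least $1/3$. It remains to note that $\|\hat g-g(\pi)\|_l^l\ge2^{-l}\phi\sum_u|g_u|^l$.
\end{proof}

A \emph{network} is an admissible graph with $m$ inputs at level $0$, which have no incoming edges, and $N$ outputs at level $k$, which have no outgoing edges. We require that each input is joined to each output by exactly one path, and that the product of the weights along this path is the same number $w>0$ for all pairs.

\begin{lem}\label{lem.net}
Suppose that there is a network with at most $d^{1-2\gamma}$ vertices and $k=O(\log d)$. Let $l\in[1,\infty]$ and
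\[
R=\nu\,N^{(1+\alpha)/2}m^{(1-\alpha)/2}\min\big(m^{-1/2},w\sqrt{\kb}\big).
\]
With respect to $\|\cdot\|_l$, the rate $R$ is unavoidable for $f$, and the rate $\rho^kR$ is unavoidable for $\Gamma(h)$. The constants depend only on $\rho,h,\gamma$.
\end{lem}

\begin{proof}
Transposition exchanges $l$ with its conjugate exponent and leaves $\alpha$ unchanged. Since $\Gamma(h)^\top=\Gamma(-h)$, $f(\omega)^\top=f(-\omega)$ and $h\in\mathbb Z$ is arbitrary, we may assume $l\le2$. Then $1/l=(1+\alpha)/2$.

Put $h_0=|h|+1$. For each input, add a source at level $-h_0$ which emits two chains. The first edge of each chain has weight $\rho/2$, and the others have weight $\rho$. One chain ends in the input. The other ends in a new vertex at level $k+1-h$, called a probe. Give the sources innovation variance one and all other vertices innovation variance $1/\kb$. For large $d$ this base has at most $d^{1-\gamma}$ vertices.

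Let $U$ be the set of outputs. For $u\in U$ we have $\Var(V_u)\le mw^2+\kb^{-1}/(1-\rho^2)$. Recall that $\nu\sqrt{\kb}\le1$. For small $c$, the weights
\[
a_u=a=c\,\nu\min\big(m^{-1/2}w^{-1},\sqrt{\kb}\big)
\]
are therefore at most $\rho$ and satisfy the assumption of Lemma~\ref{lem.test}.

The coordinate $(u,\pi_u)$ of $V$ has covariance $aw\rho^{h_0}/2$ with every source and covariance $aw\rho^{2h_0+k+1-h}/4$ with every probe. The other coordinates in the pool are independent of the base. Let $x$ be $m^{-1/l}$ times the indicator vector of the probes, so that $\|x\|_l=1$. The pools lie $h$ levels above the probes. By \eqref{eq.layer}, Lemma~\ref{lem.test} applies to $g(\pi)=\Gamma(h)x$, and
\[
\|(g_u)\|_l\ge c\rho^kaw\,m^{1-1/l}N^{1/l}\ge c\rho^kR.
\]
This proves the claim for $\Gamma(h)$.

For $f$, let $x$ be $m^{-1/l}$ times the indicator vector of the sources. The choice $g(\pi)=f(\omega)x$ gives $\|(g_u)\|_l\ge cR$, which covers the pointwise and the supremum loss. For the integrated loss, take $g(\pi)=\Gamma(k+1+h_0)x$ and use that, for every integer $r$,
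\begin{equation}\label{eq.fourier}
\Big\|\int_{-\pi}^\pi\hat f(\omega)e^{ir\omega}d\omega-\Gamma(r)\Big\|_l\le\int_{-\pi}^\pi\|\hat f(\omega)-f(\omega)\|_l\,d\omega.
\end{equation}
Again $\|(g_u)\|_l\ge cR$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm.main}]
For the coefficients, let the base be a single vertex $u$ of variance $1/\kb$. Apply Lemma~\ref{lem.test} with $a_u=c\nu\sqrt{\kb}$ and $g(\pi)=A_1e_u$.

For $f$ and $\Gamma(h)$ we use a tree $T_k$ with its root at level $0$. Under the second pattern, $T_k$ is the $s$-ary tree of depth $k$ with weights $\rho/s$. Under the first pattern, a vertex at level $r$ has $s$ children for each lag $j\le\min(p,k-r)$, with weight $(\rho/b)^j$. Property (b) holds by the definition of $b$, and (c) holds since $b\ge2$.

Let $N_k$ be the number of vertices at level $k$. Under the second pattern $N_k=b^k$. Under the first, $N_0=1$ and $N_k=s\sum_{j\le\min(p,k)}N_{k-j}$. We then have $N_k\ge s^k$ for $k<p$, and induction gives $(s/b)^pb^k\le N_k\le b^k$ for all $k$. Thus $T_k$ is a network with $m=1$, $N\asymp b^k$, $w=(\rho/b)^k$ and at most $2b^k$ vertices.

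For $k\le J$ we have $b^k\le\sqrt{\kb}\le\sqrt d$ and $w\sqrt{\kb}\ge1$. Lemma~\ref{lem.net} with $\gamma=1/5$ shows that $\nu b^k$ is unavoidable for $f$ and that $\nu(b\rho)^k$ is unavoidable for $\Gamma(h)$. By \eqref{eq.J}, the choices $k=J$ and $k=0$ prove all claims except the logarithm at $b\rho=1$.

Now let $b\rho=1$. We may assume $J\ge2$, since otherwise the bound $c\nu$ suffices. By transposition we may assume $l=1$. Take a chain through the levels $-J-|h|-2,\dots,|h|$, with weights $\rho(1-1/J)$ and innovation variances one. For each integer $0\le k\le J/2$, attach a copy of $T_k$ to the chain vertex at level $-k-2$ by an edge of weight $\rho/J$. Give the tree vertices innovation variance $1/\kb$. This base is admissible and has $O(\sqrt d)$ vertices. All outputs of the trees lie at level $-1$, and we let $U$ be the set of these outputs.

Since $b/\rho\ge4$, we have $J(b/\rho)^k\le(b/\rho)^J\le\sqrt{\kb}$ for $k\le J/2$. An output $u$ of $T_k$ therefore has $\Var(V_u)\le CJ^{-2}(\rho/b)^{2k}$, and Lemma~\ref{lem.test} allows $a_u=c\nu J(b/\rho)^k\le\rho$. Two chain coordinates of $V$ at distance $r$ have covariance at least $\{\rho(1-1/J)\}^r$. Let $g(\pi)$ be the column of $\Gamma(h)$ which belongs to the chain vertex at level $-h$. Then
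\[
g_u\ge a_u\,\frac\rho J\Big(\frac\rho b\Big)^k\{\rho(1-1/J)\}^{k+2+|h|}\ge c\nu\rho^k.
\]
Hence $\sum_ug_u\ge c\nu\sum_{k\le J/2}(b\rho)^k\ge c\nu J$, and Lemma~\ref{lem.test} completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm.norms}]
Here $b=s$. Let $k_2$ be the largest integer with $s^{k_2/2}\le\rho^{k_2}\sqrt{\kb}$. For $k>k_2$ we have $r_k\le r_{k_2+1}\le sr_{k_2}$. It therefore suffices to show, uniformly in $k\le k_2$, that $r_k$ is unavoidable for $f$ and $\rho^kr_k$ for $\Gamma(h)$.

Put $N=s^k$ and $y=\rho^k\sqrt{\kb}\ge\sqrt N$. Let $m=s^j$ be the largest power of $s$ not exceeding $\max\{1,(N/y)^2\}$. Then $j\le k$. We use a butterfly graph followed by trees. Each of the levels $0,\dots,j$ is a copy of $\{1,\dots,s\}^j$. For $r=1,\dots,j$, a word at level $r-1$ is joined to the $s$ words at level $r$ which agree with it outside position $r$. Each vertex at level $j$ is the root of an $s$-ary tree of depth $k-j$. All weights equal $\rho/s$.

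This is a network with $m$ inputs, $N$ outputs and $w=\rho^k/N$. With $\theta_2=\log(1/\rho)/\log(\sqrt s/\rho)$, we have $N\le\kb^{1-\theta_2}\le d^{1-\theta_2}$. There are at most $(k+1)N$ vertices, so Lemma~\ref{lem.net} applies with $\gamma=\theta_2/3$.

Note that $w\sqrt{\kb}=y/N$. If $y\ge N$, then $m=1$ and $R=\nu N^{(1+\alpha)/2}=r_k$. If $y<N$, then $(N/y)^2/s\le m\le(N/y)^2$, and
\[
R\ge s^{-1/2}\nu\,N^{(1+\alpha)/2}(N/y)^{1-\alpha}\,\frac yN=s^{-1/2}\nu\,y^\alpha N^{(1-\alpha)/2}=s^{-1/2}r_k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lp}]
By the Yule--Walker equations $\Gamma(r)=\sum_jA_j\Gamma(r-j)$, $r\ge1$, the true $B$ is feasible in Step 1. Hence $\|\tilde B\|_\infty\le M$. Replacing $\tilde\Gamma$ by $\Gamma$ in the constraint gives
\begin{equation}\label{eq.YW}
\|(\tilde B-B)\Var(W_t)\|_{\max}\le2(1+M)t_n.
\end{equation}

Let $k\le H$. Since $G_k=\Gamma(k)-\sum_j\Gamma(k+j)A_j^\top$, we have, with $\tilde B$ regarded as fixed,
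\[
\|\tilde G_k-G_k\|_{\max}\le(1+M)t_n+\big\|\Cov\big(X_{t+k},(\tilde B-B)W_{t-1}\big)\big\|_{\max}.
\]
Solving the model equation forward from time $t$ gives
\[
X_{t+k}=\sum_{r=0}^k\Psi_{k-r}\Big(\eps_{t+r}+\sum_{j=r+1}^pA_jX_{t+r-j}\Big).
\]
Thus $X_{t+k}$ equals $\Phi_kW_{t-1}$ plus a term uncorrelated with $W_{t-1}$, where $\|\Phi_k\|_\infty\le KM/(1-\rho)$. Together with \eqref{eq.YW}, this yields $\|\tilde G_k-G_k\|_{\max}\le\tau$. For $k>H$ the same bound holds with $\tilde G_k=\hat G_k=0$, because $K\rho^k\le Kt_n\le\tau$.

If $|z-g|\le\tau$, soft thresholding $z$ at level $\tau$ gives a number between $0$ and $g$ which is within $2\tau$ of $g$. The error is at most $\min(|g|,2\tau)\le|g|^q(2\tau)^{1-q}$. By Lemma~\ref{lem.alg}(i) and \eqref{eq.decay},
\[
\|\hat G_k-G_k\|_*\le\eta_k:=\min\big(s_\eps b^k(2\tau)^{1-q},K\rho^k\big).
\]
The true $\Psi_k$ is feasible in Step 3 and $G_0=\Sigma$. Therefore $\|\hat\Psi_k\hat G_0-\hat G_k\|_*\le K\rho^k\eta_0+\eta_k$, which is also true for $k>H$. From
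\[
D_k=\hat\Psi_k(\Sigma-\hat G_0)+(\hat\Psi_k\hat G_0-\hat G_k)+(\hat G_k-G_k)
\]
we get $\|D_k\|_*\le2K\rho^k\eta_0+2\eta_k$. Lemma~\ref{lem.alg}(ii) gives both bounds. The last statement follows from Lemma~\ref{lem.conc} and a union bound, since $H=O(\log n)$ and $d\ge n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.growth}]
If $\log s_n=o(\log(1/\nu))$, then $b^k\nu\to0$ for every $k$. Both bounds of Theorem~\ref{thm.lp} tend to zero by dominated convergence.

Otherwise there is a fixed integer $k\ge1$ such that $s_n\ge s':=\lceil\nu^{-2/k}\rceil$ along a subsequence. Take the butterfly graph of degree $s'$ and depth $k$, with weights $\rho/s'$. It is a network with $m=N=(s')^k\in[\nu^{-2},2^k\nu^{-2}]$ and $w=\rho^k/N$, and it has $O(n)=O(\sqrt d)$ vertices. Since $\kb=\nu^{-2}$, Lemma~\ref{lem.net} with $\gamma=1/5$ gives $R=\min(\nu\sqrt N,\rho^k)=\rho^k$. The constants in that lemma do not depend on $s$. Hence the worst-case error for either target stays bounded away from zero with probability at least $1/3$.
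\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.plugin}]
Place the source at level $-1$. The leaves, the probe and the $Z^u$ then lie at level $J$, the $P^u$ and $Q^u$ at level $J+1$, and the $Y^u$ at level $J+2$. Place the isolated series at level $0$. Since $a\le\rho/2$ and $s\ge2$, the graph is admissible. It uses $O(\sqrt\kappa)$ non-isolated vertices, so the system belongs to $\mathcal P^{(2)}(\kappa)$. By \eqref{eq.layer}, every single series is a white noise.

By the choice of $J$, each leaf has variance $O(1/\kappa)$. The difference $P^u-Q^u$ has variance $O(1/\kappa)$ and is independent of all the series $Z^{u'}$. Each series at level $J+1$ is $\rho/2$ times a lagged $Z^{u'}$ plus an independent term of variance $O(1/\kappa)$. Its variance is thus at least $\rho^2/4$, and its value at time $t-1$ has covariance $O(a/\kappa)=O(\nu)$ with $Y^u_t$. All other coordinates of $X_{t-1}$ are uncorrelated with $Y^u_t$, by \eqref{eq.layer}.

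Apply Lemma~\ref{lem.conc} to the series divided by their standard deviations. With probability at least $1-1/d$, all sample variances are within a factor two of the true ones, and
\[
|\hat E\,Y^u_tX_{t-1;v}|\le C\nu\sqrt{\Var(X_{t;v})}\qquad\text{for all }u,v.
\]
All variances are bounded, and $\Var(Y^u_t)\ge1$. Hence these sample cross moments are at most $C\nu$, both before and after standardization.

If $C_0$ is large enough, zero is therefore the unique solution of the Lasso and of the Dantzig problem in the equation for each $Y^u$. In a vanishing row all weights of the adaptive step equal $\sqrt n$, so this step returns zero again. Thresholding preserves zeros. Consequently the rows $Y^u$ of $\hat\Gamma(r)=\hat A_1^r\hat\Gamma(0)$ vanish for every $r\ge1$, whatever $\hat\Sigma$ is.

The true $\Gamma(J+3)$ has $s^J$ entries of order $a(\rho/s)^J$ in these rows and in the column of the source. The true $\Gamma(2)$ has $s^J$ entries of order $a(\rho/s)^J\rho^J$ in these rows and in the column of the probe. The errors in $\|\cdot\|_1$ are thus at least $ca\rho^J$ and $ca\rho^{2J}$, respectively. The assertion follows from \eqref{eq.fourier}, $a\asymp\nu\kappa$ and $\rho^J\asymp\kappa^{-\theta/2}$.
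\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adamek, R., Smeekes, S. and Wilms, I. (2023). Sparse high-dimensional vector autoregressive bootstrap. arXiv:2302.01233.

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. \emph{Annals of Statistics}, 43, 1535--1567.

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. \emph{Annals of Statistics}, 36, 2577--2604.

Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. \emph{Annals of Statistics}, 40, 2389--2420.

Chen, X., Xu, M. and Wu, W. B. (2013). Covariance and precision matrix estimation for high-dimensional time series. \emph{Annals of Statistics}, 41, 2994--3021.

Han, F., Lu, H. and Liu, H. (2015). A direct estimation of high dimensional stationary vector autoregressions. \emph{Journal of Machine Learning Research}, 16, 3115--3150.

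Jord\`a, \`O. (2005). Estimation and inference of impulse responses by local projections. \emph{American Economic Review}, 95, 161--182.

Kock, A. B. and Callot, L. (2015). Oracle inequalities for high dimensional vector autoregressions. \emph{Journal of Econometrics}, 186, 325--344.

Krampe, J. and Margaritella, L. (2021). Factor models with sparse VAR idiosyncratic components. arXiv:2112.07149.

Krampe, J. and Paparoditis, E. (2020). Statistical estimation of high-dimensional vector autoregressive models. arXiv:2006.05345.

Krampe, J., Paparoditis, E. and Trenkler, C. (2023). Structural inference in sparse high-dimensional vector autoregressions. \emph{Journal of Econometrics}, 234, 276--300.

L\"utkepohl, H. (2005). \emph{New Introduction to Multiple Time Series Analysis}. Springer.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Transactions on Information Theory}, 57, 6976--6994.

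Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electronic Communications in Probability}, 18, no.\ 82.

Sun, Y., Li, Y., Kuceyeski, A. and Basu, S. (2018). Large spectral density matrix estimation by thresholding. arXiv:1812.00532.

Wang, D. and Tsay, R. S. (2023). Rate-optimal robust estimation of high-dimensional vector autoregressive models. \emph{Annals of Statistics}, 51, 846--877.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electronic Journal of Statistics}, 11, 752--799.

\endgroup
\end{document}
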